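# An order barrier for Kennedy–O'Hagan calibration with stationary kernels on regular designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuo and Wu proposed to steer Kennedy–O'Hagan calibration toward the $L_2$ projection by letting a stationary kernel vary with the sample size. They gave no convergence rate. We determine how fast any such method can converge on regular designs, for noise-free data and a cheap code. With one control variable and an equispaced design of spacing $t$, we exhibit a two-parameter problem in which the error is at least $t^2/30$ for every stationary kernel, even one chosen after seeing the data. We also consider $n$-point designs made of $r$ arithmetic progressions with a common difference. For analytic one-parameter models of finite rank that are nondegenerate at the endpoints, the smallest worst-case error of a prespecified stationary kernel, over a small $C^s$ neighborhood of the model, has exact order $n^{-\min(s,2r)}$. This order is attained by deleting every other block of $r$ points from an equispaced design and rescaling one fixed kernel. With several control variables, the barriers persist for product kernels on product designs. The second-order barrier also holds on grids for isotropic Matérn kernels with a diverging scale parameter.

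## 1. Introduction

A computer model of a physical system usually has inputs that cannot be measured and must be inferred from physical responses. This task is called calibration. In the method of Kennedy and O'Hagan [9], abbreviated as KO, the discrepancy between the system and the model is treated as a Gaussian process. Its kernel is most often stationary.

Tuo and Wu [15] took as the target of calibration the $L_2$ projection $\theta^*$, the parameter value that brings the model closest to the system in $L_2$. They showed that with a fixed kernel the likelihood version of the KO method generally has a different limit, and they offered two remedies. The *modified KO calibration* keeps the likelihood and shrinks the correlation length as the design grows. They state a consistency theorem for it, without a rate. The *$L_2$ calibration* abandons the likelihood. For smooth problems its error is $O(h^k)$, where $h$ is the fill distance and $k$ can be arbitrarily large. They also remark, without proof, that ordinary least squares (OLS) cannot match this rate.

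Later theory has concentrated on noisy data; see the review [11]. It includes the efficiency of the $L_2$ calibration [14], the limit of the KO estimator [13], and a family of Sobolev criteria connecting the two [17]. Several authors have redirected the KO likelihood toward $\theta^*$, through orthogonal processes [10], projected kernels [12] or scaled Gaussian processes [5, 6]. These constructions all use nonstationary kernels. To our knowledge, it has not been established whether giving up stationarity is necessary for fast convergence.

The *main purpose* of this paper is to answer that question for regular designs in the setting of [15]. If the design consists of $r$ arithmetic progressions with a common difference, stationarity limits the order of convergence to $2r$, and this limit is sharp. We call it an order barrier by analogy with the barriers for A-stable integrators [4, 16], although those results are not used.

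Sections 2 and 3 set up the notation and the problem. Section 4 contains the lower bounds: Theorem 4.1 treats all $r$, and Theorem 4.2 treats estimated kernels on equispaced designs. In Section 5 we construct a kernel of order $2r$ and obtain the exact minimax rate in Theorem 5.2. Several control variables are considered in Section 6, and limitations are discussed in Section 7. Auxiliary facts and all proofs are collected in two appendices.

## 2. Preliminaries

Until Section 6 the control variable ranges over $\Omega=[0,1]$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\Omega)$, and $|\cdot|$ for Euclidean and operator norms. The numbers $r$ and $s$ are positive integers. Positive constants $c,C$ may change from line to line.

Let $\mathcal D=\{x_1,\dots,x_n\}\subset\Omega$ be a design. By a *stationary kernel* for $\mathcal D$ we mean any even function $R$ for which $\mathbf\Phi=(R(x_i-x_j))_{ij}$ is positive definite. Continuity is not required, so nugget terms are allowed. Put $f(\mathcal D)=(f(x_1),\dots,f(x_n))^{\mathrm T}$ and
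$$Q(f,g)=Q_{\mathcal D}(f,g)=f(\mathcal D)^{\mathrm T}\mathbf\Phi^{-1}g(\mathcal D).$$

**Definition 2.1.** A design has *type $(r,t)$* if it is a union of at most $r$ arithmetic progressions with common difference $t>0$. A single point counts as a progression.

An equispaced design has $r=1$. After adding or deleting $k$ points one can take $r=k+1$. A pattern of $r$ points repeated with period $t$, such as a composite Gauss rule, has type $(r,t)$.

## 3. Calibration Problem

Let $y^p$ be the physical response, observed without error on $\mathcal D$. Let $y_\theta=y^s(\cdot,\theta)$, $\theta\in\Theta$, be a known computer model, and set $\epsilon_\theta=y^p-y_\theta$. Following [15], the $L_2$ projection and the KO calibration are
$$\theta^*=\operatorname*{argmin}_{\theta\in\Theta}\|\epsilon_\theta\|^2,\qquad \hat\theta\in\operatorname*{argmin}_{\theta\in\Theta}Q(\epsilon_\theta,\epsilon_\theta).\tag{3.1}$$
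The modified KO calibration uses the kernels $R(\phi_n\,\cdot)$ with $\phi_n\to\infty$. OLS is the case $\mathbf\Phi=I$.

For the worst-case results we use a scalar parameter. Let $g_\theta=\partial y_\theta/\partial\theta$ and $G=\operatorname{span}\{g_\theta:\theta\in\Theta\}$. Discrepancies are measured in a normed space $\mathcal B$ continuously embedded in $C(\Omega)$. The conditions are as follows.

- **A1:** $\Theta$ is a compact interval of positive length, and the model has finite rank: $y^s(x,\theta)=\sum_{j=1}^p a_j(\theta)b_j(x)$. The $a_j$ and $b_j$ are real analytic near $\Theta$ and $\Omega$, respectively. The map $\theta\mapsto y_\theta$ is injective, and no $g_\theta$ is the zero function.
- **A2($r$):** The $2r+2$ functionals $g^{(i)}(0),g^{(i)}(1)$, $0\le i\le r$, are linearly independent on $G$.
- **A3:** For $g\in G$ and small $|t|$, we have $g(\cdot+t)\in\mathcal B$ and $\|g(\cdot+t)-g\|_{\mathcal B}=O(|t|)$.

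Under A1, condition A3 holds for every $C^s(\Omega)$. Condition A2($r$) asks that a finite matrix have full rank, and so it is generic when $\dim G\ge 2r+2$.

Fix a compact interval $\Theta_0$ of positive length in the interior of $\Theta$, and let
$$\mathcal Y=\{y_\theta+v:\ \theta\in\Theta_0,\ \|v\|_{\mathcal B}\le\rho\}.$$
Throughout, $\rho>0$ is fixed and small enough for Proposition A.1 to apply. Then for some $\mu>0$ every $y^p\in\mathcal Y$ satisfies
$$\|\epsilon_\theta\|^2-\|\epsilon_{\theta^*}\|^2\ge\mu|\theta-\theta^*|^2,\qquad\theta\in\Theta.\tag{3.2}$$
Let $\operatorname{err}(\mathcal D,R)$ be the supremum of $|\hat\theta-\theta^*|$ over $y^p\in\mathcal Y$ and over the minimizers $\hat\theta$ in (3.1).

## 4. Lower Bounds for Stationary Kernels

### 4.1. Prespecified Kernels

In the first theorem the kernel may depend in any way on the design, the computer model and the class $\mathcal Y$. As in the modified KO calibration, it is fixed before the responses are observed.

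**Theorem 4.1.** *Suppose A1, A2($r$) and A3 hold. There are $c,t_0>0$ such that*
$$\operatorname{err}(\mathcal D,R)\ge c\,t^{2r}$$
*for every design of type $(r,t)$ with $t\le t_0$ and every stationary kernel $R$.*

The proof compares the effects of a translation on the two criteria in (3.1). Translating the design by $t$ removes at most $r$ points and adds at most $r$ points. By stationarity, $Q$ changes by a form of rank at most $2r$. This is the classical displacement structure of inverse Toeplitz matrices [8]. Translating $\Omega$ changes the $L_2$ inner product by a form that stays at distance at least $ct^{2r+1}$ from all forms of that rank.

**Example 1.** Let $y^s(x,\theta)=(x+\theta)^{2r+2}$. Then $G$ consists of the polynomials of degree at most $2r+1$. Hermite interpolation gives A2($r$), and we may take $\mathcal B=G$. For $r=1$ every response in $\mathcal Y$ is a quartic, so five observations determine $\theta^*$ exactly. Yet on $n$ equispaced points spanning $\Omega$, every stationary kernel has worst-case error at least $cn^{-2}$.

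Some endpoint condition is needed. For $y^s=\theta x^s(1-x)^s$ and $\mathcal B=C^s(\Omega)$, the Euler–Maclaurin formula shows that OLS on the midpoint grid has error $O(n^{-s})$.

### 4.2. Estimated Kernels

In practice the kernel is fitted to the data. On an equispaced design there is a single problem on which all stationary kernels fail together, so fitting cannot remove the barrier. Let $\theta=(\beta,a)\in\mathbb R\times[-\frac12,\frac12]$ and
$$y^p(x)=e^x,\qquad y^s(x,\theta)=\beta e^{ax}-\frac{a(1+a)}{1-a}\,e^x.\tag{4.1}$$
The linear coefficient $\beta$ is unrestricted.

**Theorem 4.2.** *In problem (4.1), the $L_2$ projection is unique and equals $(e-1,0)$, and the Hessian of $\|\epsilon_\theta\|^2$ there is positive definite. Let $\mathcal D\subset[0,1]$ consist of $n\ge2$ equispaced points with spacing $t$. For every stationary kernel, every KO estimate $(\hat\beta,\hat a)$ satisfies*
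$$\hat a\ge t^2/30.$$

The bound covers joint maximum likelihood over any family of stationary kernels, as well as cross-validation. It also covers a kernel chosen with knowledge of $\theta^*$. On the same problem, the $L_2$ calibration with a sufficiently smooth Matérn interpolant has error $O(h^k)$ for any prescribed $k$ [15, Section 5.3].

## 5. Asymptotic Results: Attaining the Barrier

### 5.1. A Kernel of Order $2r$

Composite Gauss quadrature has order $2r$. However, its weights are unequal for $r\ge3$, so the corresponding diagonal covariance matrix is not stationary. We construct a stationary kernel whose innovations reproduce the Gauss rule from a different set of points. Let
$$\xi_j=\frac{2j-r-1}{4r},\qquad \mathcal D_N=\Big\{\frac{k-\frac12+\xi_j}{N}:\ 1\le k\le N,\ 1\le j\le r\Big\}.\tag{5.1}$$
This design has type $(r,1/N)$. It is obtained from a grid of spacing $1/(2rN)$ by alternately keeping and deleting $r$ consecutive points.

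**Theorem 5.1.** *For every $r$ there is a compactly supported, infinitely differentiable, positive definite function $R$ with the following property. For the design $\mathcal D_N$, the kernel $R(N\,\cdot)$ and $1\le s\le2r$,*
$$\Big|\frac{Q(f,g)}{rN}-\langle f,g\rangle\Big|\le CN^{-s}\|f\|_{C^s}\|g\|_{C^s},\qquad f,g\in C^s(\Omega).\tag{5.2}$$
*Consequently, suppose $\Theta\subset\mathbb R^q$ is compact, $y^p\in C^s(\Omega)$, the map $\theta\mapsto y_\theta$ is Lipschitz into $C^s(\Omega)$, and (3.2) holds. Then $|\hat\theta-\theta^*|=O(N^{-s})$.*

The function $R$ depends only on $r$. The estimator is a modified KO calibration whose scale parameter is of order $1/h$, which is larger than the scales considered in [15].

### 5.2. Convergence Rate

Let $E_n(r,s)$ be the infimum of $\operatorname{err}(\mathcal D,R)$ for $\mathcal B=C^s(\Omega)$. The infimum runs over all stationary kernels and all designs with at most $n$ points that have type $(r,t)$ for some $t$.

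**Theorem 5.2.** *Under A1 and A2($r$), there are $c,C>0$ such that*
$$c\,n^{-\min(s,2r)}\le E_n(r,s)\le C\,n^{-\min(s,2r)},\qquad n\ge r.$$

The proof also shows that no deterministic estimator based on any $n$-point design can improve on $n^{-s}$. Hence, for these models, stationary KO calibration on $r$ progressions can reach the optimal rate if and only if $2r\ge s$. When $s>2$, the best stationary kernel on a full grid has a slower worst-case rate than a suitable stationary kernel on half of that grid.

## 6. Several Control Variables

Now let $\Omega=[0,1]^d$ with $d\ge2$. A problem on $[0,1]$ is regarded as a problem on $\Omega$ that depends only on $x_1$.

**Theorem 6.1.** *(i) Let the design be $\mathcal D\times\mathcal D'$, with $\mathcal D'\subset[0,1]^{d-1}$ finite and nonempty. Let the kernel be the product of a stationary kernel in $x_1$ and any positive definite kernel in the other variables. Then Theorems 4.1 and 4.2 remain valid under the same hypotheses on $\mathcal D$.*

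*(ii) Use the design $\mathcal D_N^d$ and the $d$-fold product of the kernel in Theorem 5.1. If the calibration problem satisfies the assumptions of that theorem with $C^{(2r+1)d+1}(\Omega)$ in place of $C^s(\Omega)$, then $|\hat\theta-\theta^*|=O(N^{-2r})$.*

Part (i) includes Gaussian kernels with arbitrary scale parameters. The other family used in [15], the isotropic Matérn family, is not of product form and needs a separate argument.

**Theorem 6.2.** *Suppose the model depends only on $x_1$ and satisfies A1 and A2(1). Let $\mathcal B=C^s([0,1]^d)$ and $X_N=\{(i-\frac12)/N:1\le i\le N\}$. For an isotropic Matérn kernel $R$ of fixed smoothness $\nu>0$ and any prespecified sequence $\phi_N\to\infty$,*
$$\liminf_{N\to\infty}N^2\operatorname{err}\big(X_N^d,R(\phi_N\,\cdot)\big)>0.$$

## 7. Further Discussions and Remarks

The barrier is caused by stationarity. Equispaced points support positive quadrature rules of every fixed order [7]. Least squares with these weights is a KO calibration with a diagonal, nonstationary covariance matrix, and it inherits the order of the rule. The lower bounds above thus give a reason to use nonstationary kernels, or the $L_2$ calibration, when accurate data are collected on a grid.

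The results have several limits. Theorem 4.1 uses the finite rank in A1 to avoid any assumption on the conditioning of $\mathbf\Phi$. Theorem 4.2 uses the unrestricted range of $\beta$, and it does not cover posterior averaging over kernels. Neither theorem gives an algebraic lower bound for irregular designs, for which $r$ grows with $n$. For $d\ge2$ we have not decided whether some stationary kernel outside the classes of Section 6 can exceed order two on a grid.

The kernel in Theorem 5.1 is built to show sharpness. Its constants may grow quickly with $r$, and we make no claim about its value for prediction.

## Appendix A. Auxiliary Results

**Proposition A.1.** *Assume A1 and let $\rho$ be small enough. Every $y^p\in\mathcal Y$ has a unique $L_2$ projection. It is interior to $\Theta$ and satisfies (3.2) with a common $\mu$. If $y^p=y_\theta+v$ with $\theta\in\Theta_0$, $\|v\|_{\mathcal B}\le\rho$ and $\langle v,g_\theta\rangle=0$, then $\theta^*=\theta$.*

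*Proof.* By A1 and compactness there are $\kappa,K>0$ with
$$\|y_{\theta'}-y_\theta\|\ge\kappa|\theta'-\theta|,\qquad \|y_{\theta'}-y_\theta-(\theta'-\theta)g_\theta\|\le K|\theta'-\theta|^2.$$
If $v\perp g_\theta$ and $\|v\|\le\kappa^2/(4K)$, expanding the square gives
$$\|y_\theta+v-y_{\theta'}\|^2-\|v\|^2\ge\tfrac12\kappa^2|\theta'-\theta|^2.$$
This proves the last assertion. For general $y^p\in\mathcal Y$, any minimizer $\theta^*$ has $\|\epsilon_{\theta^*}\|\le C\rho$ and lies within $2C\rho/\kappa$ of $\Theta_0$. It is therefore interior, so $\epsilon_{\theta^*}\perp g_{\theta^*}$ and the same inequality applies. $\square$

We use three standard facts. First, let $\Sigma$ be positive definite with blocks indexed by $0,1$. Let $P=\Sigma^{-1}$ have first block row $P_{0\cdot}$. Then
$$P=\begin{pmatrix}0&0\\0&\Sigma_{11}^{-1}\end{pmatrix}+P_{0\cdot}^{\mathrm T}P_{00}^{-1}P_{0\cdot}.\tag{A.1}$$
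In particular, adding $k$ design points changes $Q$ by a form of rank at most $k$.

Second, if $D$ has full row rank, then
$$\min\{u^{\mathrm T}\Sigma^{-1}u:Du=b\}=b^{\mathrm T}(D\Sigma D^{\mathrm T})^{-1}b.\tag{A.2}$$

Third, if $R(x)=\int S(\omega)e^{i\omega\cdot x}d\omega$ with $S>0$, and $f(x)=\int F(\omega)e^{i\omega\cdot x}d\omega$ is real, then
$$Q(f,f)\le\int|F|^2/S.\tag{A.3}$$
This is the Cauchy–Schwarz inequality applied to $\lambda^{\mathrm T}f(\mathcal D)$ with $\lambda=\mathbf\Phi^{-1}f(\mathcal D)$.

## Appendix B. Technical Proofs

### B.1. Proof of Theorem 4.1

We prove two lemmas, with constants independent of the design and the kernel. The space $G$ is finite dimensional, so all norms on it are equivalent. By analyticity, it is spanned by the $g_\theta$ with $\theta$ in any subinterval of $\Theta$.

**Lemma B.1.** *Assume A1 and $G\subset\mathcal B$. There are $\eta_0,C>0$ such that, whenever $\eta=\operatorname{err}(\mathcal D,R)\le\eta_0$, some $\gamma>0$ satisfies*
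$$|Q(f,g)-\gamma\langle f,g\rangle|\le C\gamma\eta\|f\|_{\mathcal B}\|g\|_{\mathcal B},\qquad f\in\mathcal B,\ g\in G.\tag{B.1}$$
*This holds for $\Omega=[0,1]^d$ with any $d$.*

*Proof.* Let $M$ be the supremum of $|Q(f,g)|$ over $f\in\mathcal B$ and $g\in G$ of unit $\mathcal B$ norm. It is finite. If $M=0$, then all $g_\theta$ vanish on $\mathcal D$ and every $\theta\in\Theta$ is a minimizer, which is impossible for small $\eta_0$. Multiplying $R$ by a positive constant does not change $\hat\theta$, so we may assume $M=1$. We also take $\eta_0<\operatorname{dist}(\Theta_0,\partial\Theta)$.

Fix $\theta\in\Theta_0$ and $v\perp g_\theta$ with $\|v\|_{\mathcal B}=\rho$. For $y^p=y_\theta+v$, Proposition A.1 gives $\theta^*=\theta$. Thus $|\hat\theta-\theta|\le\eta$, the estimate is interior, and
$$Q(v+y_\theta-y_{\hat\theta},\,g_{\hat\theta})=0.$$
Both $y_\theta-y_{\hat\theta}$ and $g_\theta-g_{\hat\theta}$ belong to $G$ and have norm $O(\eta)$. Since $M=1$,
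$$|Q(v,g_\theta)|\le|Q(v,g_\theta-g_{\hat\theta})|+|Q(y_{\hat\theta}-y_\theta,g_{\hat\theta})|\le C\eta.$$
Split an arbitrary $f\in\mathcal B$ into a multiple of $g_\theta$ and a function orthogonal to $g_\theta$. By homogeneity,
$$|Q(f,g_\theta)-\gamma(\theta)\langle f,g_\theta\rangle|\le C\eta\|f\|_{\mathcal B},\qquad \gamma(\theta)=\frac{Q(g_\theta,g_\theta)}{\|g_\theta\|^2}\ge0.$$

Take $f=g_{\theta'}$ and then interchange $\theta$ and $\theta'$. The symmetry of $Q$ yields
$$|\gamma(\theta)-\gamma(\theta')|\,|\langle g_\theta,g_{\theta'}\rangle|\le C\eta.$$
Fix a subinterval of $\Theta_0$ on which $\langle g_\theta,g_{\theta'}\rangle\ge c$, and a basis $g_{\theta_1},g_{\theta_2},\dots$ of $G$ with all $\theta_j$ in it. With $\gamma=\gamma(\theta_1)$, linearity gives
$$|Q(f,g)-\gamma\langle f,g\rangle|\le C\eta\|f\|_{\mathcal B}\|g\|_{\mathcal B}.$$
Finally, $1=M\le C\gamma+C\eta$. Hence $\gamma\ge c$ when $\eta_0$ is small, and (B.1) follows. $\square$

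**Lemma B.2.** *Let $\Omega=[0,1]$ and assume A1, A2($r$) and A3. Let $\mathcal D$ have type $(r,t)$ with $t$ sufficiently small, and let $R$ be stationary. If (B.1) holds for some $\gamma>0$ and some number $\eta\ge0$, then $\eta\ge ct^{2r}$.*

*Proof.* Write $T_tf=f(\cdot+t)$. On $G\times G$ define
$$\Delta_Q(f,g)=Q(T_tf,g)-Q(f,T_{-t}g),\qquad \Delta(f,g)=\langle T_tf,g\rangle-\langle f,T_{-t}g\rangle.$$
The designs $\mathcal D$ and $\mathcal D+t$ have the same kernel matrix, so
$$\Delta_Q(f,g)=(Q_{\mathcal D+t}-Q_{\mathcal D})(f,T_{-t}g).$$
Each design arises from their intersection by adding at most $r$ points. By (A.1), $\Delta_Q$ has rank at most $2r$.

A change of variables gives
$$\Delta(f,g)=t\int_0^1\Big[f(1+tu)\,g(1+t(u-1))-f(tu)\,g(t(u-1))\Big]du.$$
By A2($r$), there are $p_{ai}\in G$, for $a\in\{0,1\}$ and $0\le i\le r$, such that
$$p_{ai}(x)=\delta_{ab}(x-b)^i+O(|x-b|^{r+1})\quad\text{as }x\to b\in\{0,1\}.$$
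Then $t^{-i}p_{ai}(b+tu)\to\delta_{ab}u^i$ uniformly for $|u|\le1$ as $t\to0$. Therefore
$$t^{-1-i-j}\Delta(p_{ai},p_{bj})\longrightarrow(-1)^{a+1}\delta_{ab}\int_0^1u^i(u-1)^j\,du.$$
The limit matrix is invertible, because $\{u^i\}$ and $\{(u-1)^j\}$ are bases of the same polynomial space. Undoing the diagonal scaling shows that the matrix $(\Delta(p_{ai},p_{bj}))$, of order $2r+2$, has smallest singular value at least $ct^{2r+1}$ for small $t$.

Put $H=Q-\gamma\langle\cdot,\cdot\rangle$. By symmetry,
$$\Delta_Q(f,g)-\gamma\Delta(f,g)=H(T_tf-f,\,g)-H(T_{-t}g-g,\,f).$$
By (B.1) and A3, the matrix of this difference on the functions $p_{ai}$ has norm at most $C\gamma\eta t$. The matrix of $\Delta_Q$ is singular. It follows that $c\gamma t^{2r+1}\le C\gamma\eta t$. $\square$

If $\operatorname{err}(\mathcal D,R)>\eta_0$, the theorem is immediate for $t\le1$. Otherwise it follows from the two lemmas. $\square$

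### B.2. Proof of Theorem 4.2

In this problem
$$\epsilon_\theta(x)=\frac{1+a^2}{1-a}e^x-\beta e^{ax},\qquad \epsilon_\theta'-a\epsilon_\theta=(1+a^2)e^x.$$

*The $L_2$ projection.* Let $J_0(a)=\min_\beta\|\epsilon_\theta\|^2$. The functions orthogonal to $e^{ax}$ are exactly those of the form $w'+aw$ with $w\in H_0^1(0,1)$. For such $w$ we have $\|w'+aw\|^2=\|w'\|^2+a^2\|w\|^2$ and $\|w\|\le\|w'\|$. Duality and integration by parts give
$$J_0(a)=(1+a^2)^2\sup_{w\ne0}\frac{\langle e^x,w\rangle^2}{\|w'\|^2+a^2\|w\|^2}\ge(1+a^2)J_0(0).$$
Since $J_0(0)>0$, the unique minimizer has $a=0$ and $\beta=\int_0^1e^xdx=e-1$. The $\beta\beta$ entry of the Hessian there is $2$, and its Schur complement is $J_0''(0)\ge2J_0(0)>0$.

*The KO estimate.* We use the classical fact that reflecting the root of a moving average filter in the unit circle preserves autocovariances up to scale [2]. Order the design increasingly and define the $(n-1)\times n$ matrix $D_a$ by
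$$(D_au)_i=t^{-1}\big(e^{-at/2}u_{i+1}-e^{at/2}u_i\big).$$
Its null space is spanned by $(e^{ax_i})_i$. With $b=(e^{x_i+t/2})_{i<n}$,
$$D_a\epsilon_\theta(\mathcal D)=k(a)\,b,\qquad k(a)=(1+a^2)\frac{\sinh z}{z},\qquad z=\frac{(1-a)t}{2}.$$
By (A.2),
$$J(a):=\min_\beta Q(\epsilon_\theta,\epsilon_\theta)=k(a)^2W(a),\qquad W(a)=b^{\mathrm T}(D_a\mathbf\Phi D_a^{\mathrm T})^{-1}b>0.$$
Write $R_j=R(jt)$. Stationarity gives
$$t^2(D_a\mathbf\Phi D_a^{\mathrm T})_{ij}=2\cosh(at)R_{i-j}-R_{i-j+1}-R_{i-j-1}.$$
The matrix $(R_{i-j})_{i,j<n}$ is positive definite. Hence $W$ is even and nonincreasing in $|a|$, whatever the kernel.

For $a<0$ we have $k(a)>k(-a)$, so $J(a)>J(-a)$. Thus $\hat a\ge0$. For $0\le a\le t^2/30$ we have $29t/60\le z\le\frac12$, because $t\le1$. In this range
$$\coth z-\frac1z=\sum_{j\ge1}\frac{2z}{z^2+j^2\pi^2}\ge\frac{z}{3(1+z^2/\pi^2)}\ge\frac{3z}{10}.$$
Consequently,
$$(\log k)'(a)=\frac{2a}{1+a^2}-\frac t2\Big(\coth z-\frac1z\Big)\le\frac{t^2}{15}-\frac{29t^2}{400}<0.$$
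So $J$ is strictly decreasing on $[0,t^2/30]$, and $\hat a\ge t^2/30$. $\square$

### B.3. Proof of Theorem 5.1

*Step 1: innovation filters.* Let $\alpha=(\alpha_{kl})$, with $1\le k\le2r$ and $0\le l<r$, satisfy $\sum|\alpha_{kl}|<\frac14$. Let $\Gamma_k$ be the lower triangular $r\times r$ matrix with $(i,j)$ entry $\alpha_{k,i-j}$ for $i\ge j$. Put $\Gamma_0=I$, $\Gamma_{-k}=\Gamma_k^{\mathrm T}$, and $\Gamma_k=0$ for $|k|>2r$.

The block Toeplitz operator $\Sigma=(\Gamma_{j-i})_{i,j\ge0}$ equals $I+K$. Here $K$ has norm at most $\frac12$, zero diagonal blocks and block bandwidth $2r$. Let $\Sigma^{(m)}$ be the leading section with $m$ block rows. Denote the blocks in the first block rows of $\Sigma^{-1}$ and $(\Sigma^{(m)})^{-1}$ by $P_k$ and $P_k^{(m)}$, with $P_k^{(m)}=0$ for $k\ge m$. Define
$$A_k=P_0^{-1/2}P_k,\qquad A_k^{(m)}=(P_0^{(m)})^{-1/2}P_k^{(m)}.$$

Expand both inverses in Neumann series. The $(0,k)$ block of $K^j$ vanishes if $2rj<k$, and the first block rows of the $j$th terms agree if $2rj<m$. Also $P_0$ and $P_0^{(m)}$ lie within $\frac12$ of $I$, where the binomial series for the inverse square root is analytic and Lipschitz. With $\vartheta=2^{-1/(2r)}$, we obtain
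$$|A_k|+|A_k^{(m)}|\le C\vartheta^k,\qquad |A_k-A_k^{(m)}|\le C\vartheta^{\max(k,m)}.\tag{B.2}$$
These bounds also hold for complex $\alpha$. The $A_k$ are analytic in $\alpha$, and
$$A_0=I+O(|\alpha|^2),\qquad A_k=-\Gamma_k+O(|\alpha|^2)\quad(k\ge1).$$

*Step 2: matching the Gauss rule.* Let $\zeta_j$ and $w_j$ be the nodes and weights of the $r$-point Gauss–Legendre rule on $[-\frac12,\frac12]$. Since $\sum w_j=1$, some orthogonal matrix $U$ maps $(\sqrt{rw_j})_j$ to $\mathbf 1=(1,\dots,1)^{\mathrm T}$. Consider the equations
$$\sum_{k\ge0}A_k\big(p(-k+\sigma\xi_j)\big)_j-U\big(\sqrt{rw_j}\,p(\sigma\zeta_j)\big)_j=0,\qquad p(x)=1,x,\dots,x^{2r-1}.$$
These are $2r^2$ real equations for the $2r^2$ unknowns $\alpha_{kl}$, with a parameter $\sigma$. By (B.2), the left sides are analytic and can be differentiated termwise. They vanish at $(\alpha,\sigma)=(0,0)$, where their derivative in $\alpha$ is
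$$\alpha\longmapsto\Big(-\sum_{k=1}^{2r}(-k)^i\,\Gamma_k\mathbf 1\Big)_{0\le i<2r}.$$
The entries of $\Gamma_k\mathbf 1$ are the partial sums of $(\alpha_{kl})_l$, and the Vandermonde matrix $((-k)^i)$ is invertible. So the derivative is bijective.

By the implicit function theorem there are real solutions $\alpha(\sigma)\to0$ as $\sigma\to0$. Fix $\sigma=1/L$ with $L$ a large integer, and fix the corresponding $\alpha$. Rescaling the argument of $p$ gives
$$\sum_{k\ge0}A_k\big(p(\xi_j-kL)\big)_j=U\big(\sqrt{rw_j}\,p(\zeta_j)\big)_j\qquad\text{whenever }\deg p<2r.\tag{B.3}$$

*Step 3: the kernel.* Put $\delta=1/(2r)$. Let $\psi$ be the autocorrelation of a smooth bump, scaled so that $\psi(0)=1$ and $\operatorname{supp}\psi\subset(-\delta,\delta)$. Set
$$R(x)=\psi(x)+\sum_{k,l}\alpha_{kl}\big[\psi(x-kL-l\delta)+\psi(x+kL+l\delta)\big].$$
The Fourier transform of $R$ is that of $\psi$ times a function bounded below by $\frac12$. Hence $R$ is positive definite.

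Call the $r$ points of (5.1) around $z_\ell=(\ell-\frac12)/N$ the $\ell$th cell. The block of $\mathbf\Phi$ for cells $\ell$ and $\ell'$ has entries $R(\ell-\ell'+(i-j)\delta)$. Since $(2r-2)\delta<1$, this block equals $\Gamma_k$ if $\ell-\ell'=kL$, and it is zero if $L$ does not divide $\ell-\ell'$.

Thus different residue classes of cells modulo $L$ are uncorrelated. The cells $\ell,\ell-L,\ell-2L,\dots$ have kernel matrix $\Sigma^{(m)}$ with $m=\lceil\ell/L\rceil$. Repeated use of (A.1) gives the innovations decomposition
$$Q(f,g)=\sum_{\ell=1}^N(I_\ell f)^{\mathrm T}(I_\ell g),\qquad I_\ell f=\sum_{k<m}A_k^{(m)}\Big(f\big(z_\ell+\tfrac{\xi_j-kL}{N}\big)\Big)_j.$$

*Step 4: proof of (5.2).* Let $\ell\ge N/4$, so that $m\ge N/(4L)$. Let $p$ be the Taylor polynomial of degree $s-1$ of $u\mapsto f(z_\ell+u/N)$ at $0$. The remainder is at most $\|f\|_{C^s}(|u|/N)^s$ at points of $\Omega$, and $|p(u)|\le C\|f\|_{C^s}(1+|u|)^s$ everywhere.

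In $I_\ell f$, first replace the values of $f$ by those of $p$, and then replace $A_k^{(m)}$ by $A_k$ for all $k\ge0$. By (B.2), each replacement costs $O(N^{-s}\|f\|_{C^s})$. Now (B.3) and the remainder bound yield
$$I_\ell f=U\big(\sqrt{rw_j}\,f(z_\ell+\zeta_j/N)\big)_j+O(N^{-s}\|f\|_{C^s}).$$

Suppose $g$ vanishes on $[0,\frac13]$. For $\ell<N/4$, both $I_\ell g$ and the values $g(z_\ell+\zeta_j/N)$ are zero. Since $U$ is orthogonal,
$$\frac{Q(f,g)}{rN}=\frac1N\sum_{\ell=1}^N\sum_{j=1}^rw_j\,(fg)(z_\ell+\zeta_j/N)+O(N^{-s}\|f\|_{C^s}\|g\|_{C^s}).$$
The Gauss rule is exact for degrees below $2r$, so (5.2) follows for such $g$. The reflection $x\mapsto1-x$ preserves $\mathcal D_N$ and $Q$. Hence (5.2) also holds when $g$ vanishes on $[\frac23,1]$. A fixed smooth partition of unity gives the general case.

*Step 5: the estimator.* Put $H=Q/(rN)-\langle\cdot,\cdot\rangle$. By the minimality of $\hat\theta$, (3.2) and (5.2),
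$$\mu|\hat\theta-\theta^*|^2\le\|\epsilon_{\hat\theta}\|^2-\|\epsilon_{\theta^*}\|^2\le|H(\epsilon_{\hat\theta}-\epsilon_{\theta^*},\,\epsilon_{\hat\theta}+\epsilon_{\theta^*})|\le CN^{-s}|\hat\theta-\theta^*|.$$
The constant $C$ depends on $y^p$ only through a bound on $\|y^p\|_{C^s}$. $\square$

### B.4. Proof of Theorem 5.2

For the upper bound, apply Theorem 5.1 with $N=\lfloor n/r\rfloor$ and smoothness $\min(s,2r)$. Its constants are uniform over $\mathcal Y$ by Proposition A.1.

For the lower bound, fix $\theta\in\Theta_0$ and write $\eta=\operatorname{err}(\mathcal D,R)$. Suppose $v$ vanishes on $\mathcal D$ and $\|v\|_{C^s}\le\rho$. Then $y_\theta$ and $y_\theta+v$ produce the same data, so their projections $\theta$ and $\theta^*$ differ by at most $2\eta$. The equation $\langle v+y_\theta-y_{\theta^*},g_{\theta^*}\rangle=0$ then gives
$$|\langle v,g_\theta\rangle|\le C\eta.\tag{B.4}$$
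This reasoning applies to any deterministic estimator.

We use Bakhvalov's bump construction [1]. Divide a fixed interval on which $|g_\theta|\ge c$ into $2n$ equal parts. At least $n$ parts have no design point in their interior. Place a nonnegative bump of height $cn^{-s}$ in each of them. Then (B.4) gives $\eta\ge cn^{-s}$.

It remains to show $\eta\ge cn^{-2r}$. For $1/(2rn)\le t\le t_0$ this is Theorem 4.1. If $t<1/(2rn)$, the convex hulls of the progressions have total length at most $\frac12$. If $t>t_0$, the design has at most $r(1+1/t_0)$ points.

In the last two cases, an interval of length bounded below contains no design point. Take $v=c\chi g_\theta$, where $\chi$ is a translate of a fixed nonnegative bump supported in that interval. Since $g_\theta$ is analytic and nonzero, $\int\chi g_\theta^2$ is bounded below over all positions of the bump. So (B.4) gives $\eta\ge c$. $\square$

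### B.5. Proof of Theorem 6.1

(i) The kernel matrix is a Kronecker product $\mathbf\Phi\otimes\mathbf\Psi$. For functions of $x_1$, the KO criterion is the one-dimensional criterion multiplied by $\mathbf 1^{\mathrm T}\mathbf\Psi^{-1}\mathbf 1>0$. The $L_2$ criterion is unchanged.

(ii) Let $m=(2r+1)d+1$. Extend $f,g\in C^m(\Omega)$ to functions of period 3 in each variable, with comparable norms. Their Fourier coefficients are $O((1+|k|)^{-m})$.

On a pair of Fourier modes $k,l$, both $Q/(rN)^d$ and $\langle\cdot,\cdot\rangle$, extended bilinearly, factor over the coordinates. By (5.2) and telescoping, they differ by at most
$$CN^{-2r}(1+|k|)^{2rd}(1+|l|)^{2rd}.$$
Summing over $k$ and $l$ bounds the difference on $(f,g)$ by $CN^{-2r}\|f\|_{C^m}\|g\|_{C^m}$. Step 5 of Section B.3 completes the proof. $\square$

### B.6. Proof of Theorem 6.2

After multiplying $\phi=\phi_N$ by a constant, we may write
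$$R(x)=\int S(\omega)e^{i\omega\cdot x}d\omega,\qquad S(\omega)=c(1+|\omega|^2)^{-\tau},\qquad\tau=\nu+d/2,\qquad R(0)=1.$$
Put $\mathcal D=X_N^d$, and suppose $\eta=\operatorname{err}(\mathcal D,R(\phi\,\cdot))=o(N^{-2})$ along a subsequence. Lemma B.1 gives (B.1). For a fixed nonzero $g\in G$, the number $\gamma$ is then comparable to $Q(g,g)$. We have $Q(g,g)\ge\max_{\mathcal D}g^2$. Applying (A.3) to a smooth compactly supported extension of $g$ gives $Q(g,g)\le C\phi^d$. Thus
$$c\le\gamma\le C\phi^d.$$
Along a further subsequence, one of the following cases holds.

*Case 1: $\phi\le\log^2N$.* For $x\in\mathcal D$ let $k_x=R(\phi(\cdot-x))$, so that $Q(k_x,g)=g(x)$. Define $\tilde k_x$ in the same way, with $S$ restricted to $|\omega|\le\Lambda=N^{1/s}$. By direct integration and (A.3),
$$\|\tilde k_x\|_{C^s}\le CN\phi^s,\qquad \|k_x-\tilde k_x\|_\infty+Q(k_x-\tilde k_x,k_x-\tilde k_x)\le C\Lambda^{-2\nu}.$$
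Apply (B.1) to $\tilde k_x$ and the Cauchy–Schwarz inequality to the remainder. Uniformly in $x\in\mathcal D$,
$$|g(x)-\gamma\langle k_x,g\rangle|\le C\big(\phi^{d/2}\Lambda^{-\nu}+\phi^d\Lambda^{-2\nu}+\eta N\phi^{d+s}\big)\to0.$$

Choose $b\in(0,1)$ with $g(b)\ne0$. For design points tending to $(b,\frac12,\dots,\frac12)$, we have $\phi^d\langle k_x,g\rangle\to g(b)\int R$. If their second coordinate is changed to $1/(2N)$, the limit is halved, since $\phi/N\to0$. Hence $\gamma\phi^{-d}\int R$ tends both to $1$ and to $2$, a contradiction.

*Case 2: $\phi>\log^2N$.* We reduce to one dimension. For a finitely supported real vector $\lambda$ on a translate of $N^{-1}\mathbb Z^d$,
$$\sum_{x,y}\lambda_x\lambda_yR(\phi(x-y))=\int\Big|\sum_x\lambda_xe^{i\phi\omega\cdot x}\Big|^2S(\omega)\,d\omega\ge cN^{-2\tau}|\lambda|^2.\tag{B.5}$$
To see this, integrate only over the centered cube of side $2\pi(N/\phi)\lceil\phi/N\rceil\in[2\pi,4\pi N]$. This cube consists of whole periods, so Parseval's identity applies.

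Next we use the conjugation method of Combes and Thomas [3]. For a small $\kappa>0$, the analytic continuation of $S$ satisfies $|S(\omega+iv)-S(\omega)|\le S(\omega)/2$ whenever $|v|\le\kappa$. A contour shift gives
$$e^{v\cdot x}R(x)=\int S(\omega+iv)e^{i\omega\cdot x}d\omega.$$
Thus $|R(x)|\le Ce^{-\kappa|x|}$. Moreover, with $V=\operatorname{diag}(e^{\phi v\cdot x})_{x\in\mathcal D}$, we have $\lambda^{\mathrm T}V\mathbf\Phi V^{-1}\lambda\ge\frac12\lambda^{\mathrm T}\mathbf\Phi\lambda$. By (B.5), $|V\mathbf\Phi^{-1}V^{-1}|\le CN^{2\tau}$. Optimizing over $v$ yields
$$|(\mathbf\Phi^{-1})_{xy}|\le CN^{2\tau}e^{-\kappa\phi|x-y|}.\tag{B.6}$$

Define the even function
$$R_1(u)=\sum_{k\in\mathbb Z^{d-1}}R\big(\phi\,(u,k/N)\big),$$
with matrix $\mathbf\Phi_1$ on $X_N$. Apply (B.5) to vectors that are constant in the last $d-1$ coordinates over a growing box, and divide by the number of points in the box. In the limit, $\mathbf\Phi_1\ge cN^{-2\tau}I$. So $R_1$ is a stationary kernel for $X_N$. Denote its form by $Q_1$.

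For $g\in G$ of unit norm, let $\lambda=\mathbf\Phi_1^{-1}g(X_N)$. Write $x=(x_1,x')$, and let $b(x)$ be the distance from $x'$ to the boundary of $[0,1]^{d-1}$. The entry at $x$ of $g(\mathcal D)-\mathbf\Phi(\lambda\otimes\mathbf 1)$ is a sum over lattice points outside $\Omega$. It is therefore at most $N^Ce^{-\kappa\phi b(x)/2}$ in absolute value. By (B.6) and the triangle inequality, a bound of the same form holds for
$$\mathbf\Phi^{-1}g(\mathcal D)-\lambda\otimes\mathbf 1.$$
Where $b(x)\ge\frac14$, this bound decays faster than every power of $N$.

Fix a smooth $\chi\ge0$, supported in $[\frac14,\frac34]^{d-1}$, with integral one. Put $m_N=\sum_{x'\in X_N^{d-1}}\chi(x')$, which is positive for large $N$. For $f\in C^s[0,1]$ and $g\in G$,
$$Q(f\otimes\chi,g)=m_NQ_1(f,g)+O(N^{-3}\|f\|_\infty\|g\|_{\mathcal B}).$$
Since $\gamma\ge c$, the form $m_NQ_1$ satisfies (B.1) on $[0,1]$ with $\eta+N^{-3}$ in place of $\eta$. It is the form of the stationary kernel $R_1/m_N$ on a design of type $(1,1/N)$. Lemma B.2 gives $\eta+N^{-3}\ge cN^{-2}$, a contradiction. $\square$
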